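# How many samples can the bootstrap calibrate? Sharp lower bounds for empirical likelihood tubes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Varron proved that a bootstrap with a plug-in normalisation calibrates empirical likelihood confidence tubes for a fixed number $k$ of independent samples. We let $k$ grow with the common sample size $n$. The samples have a common law, and the parameters are the means of a countable, uniformly bounded class of functions with variances bounded away from zero. Suppose that the class has $L^2$ bracketing entropy $O(\epsilon^{-v})$, with $0<v<2$ and $v\neq1$. Among sequences with $\log k=o(n)$, we show that the coverage is asymptotically exact for all such classes if and only if $\log k=o(n^{\gamma})$, where $\gamma=\min\{1/3,(2-v)/(2+v)\}$. At $v=1$ a gap of $\log^2n$ remains. For $v>1$ the lower bound is attained by a fixed Zipf law, whose coverage tends to zero when $n^\gamma\ll\log k\ll n^{1/3}$. Under the Donsker property alone, the coverage can vanish along a subsequence however slowly $k$ diverges.

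## 1 Introduction and main results

### 1.1 Introduction

Since Giné and Zinn [9], Efron's bootstrap is known to be consistent over Donsker classes. Varron [16] extended this to $k$ independent samples and proved a continuous mapping theorem that allows the bootstrap process to be normalised by the original data. His main application [16, Proposition 1] is the calibration of the empirical likelihood tubes of [15]. In these results $k$ is fixed. We ask how far this restriction can be relaxed, for linear functionals.

Under the Donsker assumption alone it cannot be relaxed (Theorem 3). Under an entropy assumption we find the exact threshold, apart from a logarithmic factor at one exponent (Theorem 1). For large classes, the obstruction is that a resample misses part of the fluctuation caused by rare observations. For one sample this bias is negligible. A maximum over $k$ samples, however, fluctuates only on the scale $(\log k)^{-1/2}$, and the bias can exceed that scale.

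For one mean per sample, the question was studied by Fan, Hall and Yao [8]. They obtained the ranges $\log k=o(n^{1/3})$ for normal calibration and $\log k=o(n^{1/2})$ for the bootstrap-$t$. The exponent $1/3$ below is the same classical skewness effect. Examples of bootstrap overcoverage with many independent coordinates appear in [19]. Bootstrap approximations for suprema over VC type classes are given in [5]. The recent sharp Gaussian approximations over rectangles of Chernozhukov, Chetverikov, Kato and Koike [6] may give, after discretisation, another route to the Gaussian part of our positive result. We do not use them.

Our main contribution is the lower bounds, which hold for a fixed law and a fixed bounded Donsker class, together with the exact threshold that they yield. We know of no earlier result of this kind.

Both directions use one comparison lemma, based on Lindeberg's method with a smoothed maximum as in [2, 3]. We smooth along a chaining tree, with one temperature per level, and we control relative errors. The smoothing function is the log-sum function of the nested logit model [12].

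### 1.2 The probabilistic framework

Let $(\mathfrak X,\mathcal X,P)$ be a probability space, and write $\sigma^2(f)$ for the variance of $f$ under $P$. We use the following assumptions, in which $0<v<2$.

**(HF)** $\mathcal F$ is a countable class of measurable functions with values in $[0,1]$, and $\sigma(f)\ge\sigma_0>0$ for all $f\in\mathcal F$.

**(Hv)** $\log N_{[\,]}(\epsilon,\mathcal F,L^2(P))\le A\epsilon^{-v}$ for $0<\epsilon\le1$.

We observe $k=k_n$ independent samples $(X_{i,j})_{i\le n}$, $j\le k$, each i.i.d. with law $P$. The procedure below does not use the fact that the populations coincide. Let $P_{n,j}$ and $\sigma_{n,j}^2$ be the empirical measure and variance of sample $j$. Each sample is resampled independently by Efron's method, which gives $\hat P_{n,j}$. Put
$$\mathbb G_{n,j}=\sqrt n(P_{n,j}-P),\qquad \hat{\mathbb G}_{n,j}=\sqrt n(\hat P_{n,j}-P_{n,j}).$$
As in [16], $\mathbb P_1$ governs the data, $\mathbb P_2$ governs the resampling, and $\mathbb P=\mathbb P_1\otimes\mathbb P_2$.

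Owen's statistic [13] is
$$\ell_j(f,\vartheta)=-2\log\sup\Big\{\prod_i nw_i:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_if(X_{i,j})=\vartheta\Big\},$$
with value $+\infty$ when the constraints cannot be met. The tube with critical value $c$ consists of the families $(\vartheta_{j,f})$ such that $\ell_j(f,\vartheta_{j,f})\le c^2$ for all $j$ and $f$. It contains the true parameter exactly when
$$R:=\max_{j\le k}\sup_{f\in\mathcal F}\ell_j(f,Pf)^{1/2}\le c.$$
The calibration of [16, §2] takes its normalisation from the original data. Here it reads
$$\hat R:=\max_{j\le k}\sup_{f\in\mathcal F}\frac{|\hat{\mathbb G}_{n,j}f|}{\sigma_{n,j}(f)},\qquad \hat c:=\inf\{t:\mathbb P_2(\hat R\le t)\ge1-\alpha\},$$
where a zero denominator is replaced by one and $\alpha\in(0,1)$ is fixed. We study the coverage probability
$$\Pi_n:=\mathbb P_1(R\le\hat c).$$

### 1.3 A sharp threshold for the number of samples

Write
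$$\gamma=\gamma(v):=\min\Big\{\frac13,\ \frac{2-v}{2+v}\Big\}.$$

**Theorem 1** *Let $0<v<2$.*

*(i) Suppose that $\log k_n=o(n)$ and $\limsup n^{-\gamma}\log k_n>0$. Then there is a pair $(P,\mathcal F)$, independent of $n$ and satisfying (HF) and (Hv), for which $\Pi_n$ does not converge to $1-\alpha$.*

*(ii) Suppose that $\log k_n=o(n^\gamma)$ if $v\ne1$, and that $\log k_n=o(n^{1/3}/\log^2n)$ if $v=1$. Then $\Pi_n\to1-\alpha$ for every pair satisfying (HF) and (Hv).*

We have not closed the logarithmic gap at $v=1$. Part (i) follows from the more precise statements of the next section.

## 2 Statistical examples: simultaneous inference on the probabilities of events

Take $\mathfrak X=\{1,2,\dots\}$, write $p_i=P(\{i\})$, and let
$$\mathcal C:=\{\mathbf 1_E:\ E\text{ finite},\ 1\in E,\ 2\notin E\}.$$
The constraints on the points 1 and 2 only serve to ensure (HF), since they give $\sigma^2(f)\ge p_1p_2$. By the Borisov–Durst theorem (see [7]), $\mathcal C$ is $P$-Donsker when $\sum_i\sqrt{p_i}<\infty$.

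**Theorem 2** *Let $2<a<3$, $p_i=i^{-a}/\zeta(a)$ and $\mathcal F=\mathcal C$. Then (Hv) holds with $v=2/(a-1)$, so that $\gamma=1-2/a$. Assume that $\log k_n=o(n^{1/3})$. Then*
$$\Pi_n\to1-\alpha\quad\Longleftrightarrow\quad\log k_n=o(n^{1-2/a}).$$
*If moreover $\log k_n/n^{1-2/a}\to\infty$, then $\Pi_n\to0$.*

The next result shows that the Donsker assumption of [16] supports no rate of growth of $k$.

**Theorem 3** *Let $k_n\to\infty$, as slowly as one wishes, with $\log k_n=o(n^{1/3})$. There is a law $P$ such that $\mathcal F=\mathcal C$ is $P$-Donsker, satisfies (HF), and has $\liminf\Pi_n=0$.*

**Remark:** In view of [8], one could hope to repair the procedure by recomputing the likelihood ratio in each resample. The negative conclusions of Theorems 2 and 3 also hold for that calibration (see the end of §3.4).

The remaining obstruction is skewness, and a single event exhibits it.

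**Proposition 1** *Let $\mathcal F$ consist of the indicator of one event of probability $1/3$. If $\log k_n=o(n)$ and $\limsup n^{-1/3}\log k_n>0$, then $\limsup\Pi_n>1-\alpha$.*

## 3 Proofs

Put $L=1+\log k$. The positive constants $C,c$ do not depend on $n$. The standard normal distribution function is $\Phi=1-\bar\Phi$. We drop the index $j$ when one sample is considered. In the lemmas, $n$ may run through a subsequence, and $(P,\mathcal F)$ may depend on $n$ as long as the constants in the assumptions stay fixed.

### 3.1 Preliminary bounds

We use three known inequalities, with $x\ge1$.

**(T)** Talagrand's inequality, in the two-sided form of [10]. Let $Z=\sup_g\sum_{i\le n}(g(X_i)-Pg)$ over a countable class with $|g|\le C$ and $Pg^2\le\delta^2$. With probability at least $1-2e^{-x}$,
$$|Z-\mathbb EZ|\le C\big(\sqrt{x(n\delta^2+\mathbb EZ)}+x\big).$$

**(S)** The self-bounding inequality [1, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables. Suppose that $0\le Z-Z^{(i)}\le1$ and $\sum_i(Z-Z^{(i)})\le Z$, where $Z^{(i)}$ does not depend on the $i$-th variable. Then $Z\le\mathbb EZ+\sqrt{2x\mathbb EZ}+x$ with probability at least $1-e^{-x}$.

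**(B)** The bracketing inequality [14, Lemma 3.4.2]. For a class as in (T), $\mathbb E\|\mathbb G_m\|\le C\mathcal J(1+\mathcal J/(\delta^2\sqrt m))$, where $\mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$.

Set $T=\max_j\sup_f|\mathbb G_{n,j}f|/\sigma(f)$ and $\hat T=\max_j\sup_f|\hat{\mathbb G}_{n,j}f|/\sigma(f)$.

**Lemma 1** *Assume (HF), $\mathbb E\|\mathbb G_n\|_{\mathcal F}\le C$ and $L=o(n^{1/3})$. With $\mathbb P_1$-probability tending to one, $R=(1+O(n^{-1/3}))T$, and $\hat R=(1+O(n^{-1/3}))\hat T$ for all resamples.*

**Proof:** Symmetrisation, contraction and the bounded differences inequality give
$$\sup_f\big(|P_nf-Pf|+|P_nf^2-Pf^2|\big)\le Cn^{-1/3}$$
outside an event of probability $Ce^{-n^{1/3}}=o(1/k)$. This proves the claim on $\hat R$.

Let $y=f-Pf$, $d=P_ny$ and $s^2=P_ny^2$. By duality [13], $\ell(f,Pf)=2n\sup_\lambda P_n\log(1+\lambda y)$. The function being maximised is concave. For $|\lambda|\le1/2$ it differs from $\lambda d-\lambda^2s^2/2$ by at most $|\lambda|^3$. So for large $n$ its maximum is attained in $|\lambda|\le4|d|/s^2$ and equals $d^2/(2s^2)+O(|d|^3)$. Since $d$ and $s^2-\sigma^2(f)$ are $O(n^{-1/3})$, the claim on $R$ follows. $\square$

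Define
$$\mathcal G=\{\pm(f-Pf)/\sigma(f):f\in\mathcal F\},\qquad \mathcal D_\delta=\{g-g':g,g'\in\mathcal G,\ \|g-g'\|_{P,2}\le\delta\}.$$
Let $\mathcal D^2_\delta$ be the class of products of two members of $\mathcal D_\delta$. Under (HF) and (Hv), these classes are uniformly bounded and have bracketing entropy at most $C\epsilon^{-v}$. To see this, discretise $Pf$ and $\sigma(f)$, then take differences and products of brackets. Put
$$\epsilon_n=n^{-1/(2+\max(v,1))},\qquad\text{so that}\qquad n\epsilon_n^{2+v}\ge1,\quad n\epsilon_n^2\ge n^{1/3}.$$

**Lemma 2** *Assume (HF) and (Hv). If $\epsilon_n\le\delta\le2$ and $1\le x\le n\delta^2$, then with $\mathbb P$-probability at least $1-Ce^{-x}$,*
$$\|\mathbb G_n\|_{\mathcal D_\delta}+\|\mathbb G_n\|_{\mathcal D_\delta^2}+\|\hat{\mathbb G}_n\|_{\mathcal D_\delta}\le C(\delta^{1-v/2}+\delta\sqrt x).$$

**Proof:** Apply (B) with radius $C\max(\delta,m^{-1/(2+v)})$. For both classes and every $m\ge1$,
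$$\sqrt m\,\mathbb E\|\mathbb G_m\|\le C\big(\sqrt m\,\delta^{1-v/2}+m^{v/(2+v)}\big).\tag{1}$$
Rademacher sums of length $m$ obey the same bound, by desymmetrisation. With $m=n$, (1) and (T) bound the first two terms of the lemma. On the same event, $\sup_{\mathcal D_\delta}P_nd^2\le C\delta^2$.

Let the $\zeta_i$ be independent differences of two independent Poisson$(1/2)$ variables. The Poissonisation inequality [14, Lemma 3.6.6] states that the conditional mean of $\sqrt n\|\hat{\mathbb G}_n\|_{\mathcal D_\delta}$ is at most $4Z$, where
$$Z=\mathbb E_\zeta\sup_{d\in\mathcal D_\delta}\sum_i\zeta_id(X_i).$$
Write $\zeta_i=\operatorname{sgn}(\zeta_i)\sum_{r\ge1}\mathbf 1\{|\zeta_i|\ge r\}$ and $m_r=n\Pr(|\zeta_1|\ge r)$. By (1) and Jensen's inequality,
$$\mathbb EZ\le C\sum_{r\ge1}\big(\sqrt{m_r}\,\delta^{1-v/2}+m_r^{v/(2+v)}\big)\le C\sqrt n\,\delta^{1-v/2}.$$
Let $Z^{(i)}$ omit the $i$-th summand. Then $0\le Z-Z^{(i)}\le C$ and $\sum_iZ^{(i)}\ge(n-1)Z$. So (S) gives $Z\le2\mathbb EZ+Cx$ with probability at least $1-e^{-x}$. A conditional application of (T) concludes. $\square$

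### 3.2 Comparison of quantiles

Let $\epsilon\in[\epsilon_n,1]$ and $\mathcal S\subset\mathcal G$ with $\log|\mathcal S|\le C\epsilon^{-v}$. Let $(b_g)_{g\in\mathcal S}$ be deterministic offsets with $|b_g|\le C$. All of these may depend on $n$. Put
$$\delta_l=2^{-l},\qquad J=\lfloor\log_2(1/\epsilon)\rfloor,\qquad W=\sum_{l=0}^J\delta_l^{2(1-v)/3},$$
$$M=\max_{j\le k}\max_{g\in\mathcal S}(\mathbb G_{n,j}g+b_g),\qquad \hat M=\max_{j\le k}\max_{g\in\mathcal S}(\hat{\mathbb G}_{n,j}g+b_g).$$

**Lemma 3** *Assume (HF), (Hv) and $L=o(n^{1/3})$. Let $\eta=\eta_n\le1$ satisfy $Wn^{-1/6}=o(\eta)$. There are deterministic numbers $t_q=t_{q,n}$ with the following properties, for fixed $0<q<q'<1$.*

*(a) $|t_q|\le C\sqrt L$ and $t_{q'}-t_q\ge c/\sqrt L$. If $k\to\infty$, then*
$$\limsup\sqrt{2L}\,(t_{q'}-t_q)\le\log(\log q/\log q').$$

*(b) $\mathbb P_1(M\le t_q-\eta)\le q+o(1)$ and $\mathbb P_1(M\le t_q+\eta)\ge q-o(1)$.*

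*(c) The inequalities of (b) hold for $\hat M$ under $\mathbb P_2$, on events of $\mathbb P_1$-probability tending to one.*

**Proof:** *Step 1: the Gaussian maximum.* Let $(\Gamma_g)_{g\in\mathcal S}$ be centred Gaussian with covariance $P(gg')$. Its coordinates have variance one. Put $p(t)=\Pr(\max_g(\Gamma_g+b_g)>t)$, and define $t_q$ by $(1-p(t_q))^k=q$. Dudley's entropy bound and Gaussian concentration give $|t_q|\le C\sqrt L$.

We next use an argument of Ylvisaker [17] (see also [4]). Order $\mathcal S$, and let $E_g$ be the event that $g$ is the first maximiser. Given the residuals $\Gamma_{g'}-P(gg')\Gamma_g$, this event is increasing in $\Gamma_g$, because $P(gg')\le1$. Hence $\Pr(E_g,\Gamma_g+b_g>t)/\bar\Phi(t-b_g)$ is nondecreasing in $t$. The normal hazard rate at $y$ is at most $1+y_+$. Summing over $g$ gives
$$p(t-s)\le e^{s(C+t_+)}p(t),\qquad s\ge0.\tag{2}$$
Since $p(t_q)/p(t_{q'})\ge1+c$ uniformly in $k$, we get $t_{q'}-t_q\ge c/\sqrt L$.

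By Gaussian isoperimetry [11], $\Phi^{-1}(1-p(t))-t$ is nondecreasing. With $z_q=\Phi^{-1}(q^{1/k})$, it follows that $t_{q'}-t_q\le z_{q'}-z_q$, and the normal tail asymptotics complete (a). The normal hazard rate at $z_q-1$ is at least $c\sqrt L$, so the same monotonicity gives
$$p(t_q+\eta)\le e^{-c\eta\sqrt L}p(t_q),\qquad p(t_q-\eta)\ge e^{c\eta\sqrt L}p(t_q).\tag{3}$$

*Step 2: smoothing along a tree.* By intersecting the partitions induced by brackets, we obtain nested partitions $\mathcal A_0=\{\mathcal S\},\mathcal A_1,\dots,\mathcal A_J$ of $\mathcal S$. Let $\mathcal A_{J+1}$ consist of the singletons. For $l\le J$, a cell of $\mathcal A_l$ has $L^2(P)$ diameter at most $2\delta_l$, and at most $\exp(C\delta_l^{-v})$ children in $\mathcal A_{l+1}$. Put
$$\theta=Wn^{-1/6}/\eta\to0,\qquad\beta_l=\theta n^{1/6}\delta_l^{-(2+v)/3}.$$
Using $n\delta_l^{2+v}\ge1$ and $\sum_l\delta_l^{(1-v)/3}\le CW$, direct computation gives
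$$\sum_l\frac{\delta_l^{-v}}{\beta_l}=\eta,\qquad\sum_l\beta_l\le C\sqrt n,\qquad\sum_l\beta_l^2\delta_l^2=\theta^3\eta\sqrt n,\tag{4}$$
$$\sum_l\beta_l\big(\delta_l^{1-v/2}+n^{1/6}\delta_l\big)\le C\theta^2\eta\sqrt n.\tag{5}$$

For $z\in\mathbb R^{\mathcal S}$, set $\Psi_{\{g\}}(z)=z_g+b_g$ at level $J+1$. For $I\in\mathcal A_l$ with children $K$, set
$$\Psi_I=\beta_l^{-1}\log\sum_K e^{\beta_l\Psi_K}.$$
Let $\Psi$ be the function at the root. By (4), for a constant $C_1$ that does not depend on $\eta$,
$$0\le\Psi(z)-\max_g(z_g+b_g)\le C_1\eta.\tag{6}$$

Primes now denote derivatives in a direction $h$ with $\max_g|h_g|\le C$. Put $w_K=e^{\beta_l(\Psi_K-\Psi_I)}$ and $u_K=\Psi_K'-\Psi_I'$. Then
$$\Psi_I'=\sum_Kw_K\Psi_K',\qquad\Psi_I''=\sum_Kw_K(\Psi_K''+\beta_lu_K^2),$$
$$\Psi_I'''=\sum_Kw_K(\Psi_K'''+3\beta_lu_K\Psi_K''+\beta_l^2u_K^3).$$
Multiplying the weights along each branch defines a probability $\pi$ on $\mathcal S$, and $\Psi'_I$ is the mean of $h$ under $\pi(\cdot\mid I)$. In particular $|u_K|\le C$. Moreover,
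$$V_l:=\sum_{K\in\mathcal A_{l+1}}\pi(K)u_K^2\le\sum_{I\in\mathcal A_l}\sum_{g,g'\in I}\frac{\pi(g)\pi(g')}{\pi(I)}(h_g-h_{g'})^2.\tag{7}$$
Unfolding the recursions, and using $\beta_0+\dots+\beta_l\le C\beta_l$, we obtain
$$|\Psi'|\le C,\qquad\Psi''=\sum_l\beta_lV_l,\qquad|\Psi'''|\le C\sum_l\beta_l^2V_l.\tag{8}$$

*Step 3: replacement with relative errors.* Let $\Lambda=\max(\sqrt L,1/\eta)=o(n^{1/6})$. Choose $B=B_n$ such that
$$B/\Lambda\to\infty,\qquad B=o(n^{1/6}),\qquad\theta^2B/\Lambda\to0.$$
Let $\psi(y)=e^y/(1+e^y)$ and $\varphi=\varphi_t=\psi(B(\Psi-t))$. The first three derivatives of $\psi$ are bounded in absolute value by $\psi$.

Call a centred random vector $h$ *admissible* if $\max_g|h_g|\le C$ and $\mathbb E(h_g-h_{g'})^2\le C\delta_l^2$ whenever $g$ and $g'$ share a cell of $\mathcal A_l$. Along the segment from $z$ to $z+h/\sqrt n$, the function $\varphi$ and all the masses $\pi(I)$ change by bounded factors, since $B+\sum_l\beta_l\le C\sqrt n$. On that segment we may therefore bound $V_l$ by a constant times the right side of (7) at $z$, whose expectation is at most $C\delta_l^2$. Taylor's formula and (8) give
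$$\Big|\mathbb E\varphi(z+h/\sqrt n)-\varphi(z)-\frac{\mathbb E\varphi''(z)}{2n}\Big|\le\frac{C\varphi(z)}{n^{3/2}}\Big(B^3+B\sum_l\beta_l^2\delta_l^2\Big).$$
The mixed term $B^2\sum_l\beta_l\delta_l^2$ has been absorbed by means of $2B\beta_l\le B^2+\beta_l^2$.

Consider two admissible vectors. Suppose that their covariances differ by at most $\rho_0$ on pairs of coordinates, and by at most $\rho_l$ on pairs of increments within a cell of $\mathcal A_l$. At a fixed $z$, $\Psi'$ is a convex combination of coordinates, and each $u_K$ is a convex combination of increments within the parent of $K$. So the two values of $\mathbb E\varphi(z+h/\sqrt n)$ differ by at most $C\mathcal E\varphi(z)/n$, where
$$\mathcal E=\frac{B^3+B\sum_l\beta_l^2\delta_l^2}{\sqrt n}+B^2\rho_0+B\sum_l\beta_l\rho_l.$$
Both values are at least $c\varphi(z)$, so their ratio in either order is at most $1+C\mathcal E/n$. Replacing $n$ independent summands one at a time therefore changes $\log\mathbb E\varphi$ by at most $C\mathcal E$.

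Apply this first to $h=(g(X))_g$ and to $(h_1+h_2)/\sqrt2$, where $h_1,h_2$ are independent copies of $h$. Here all $\rho_l$ vanish. Repeat with $2n,4n,\dots$ summands, keeping $\varphi$ fixed. The errors form a geometric series, and the central limit theorem in $\mathbb R^{\mathcal S}$ then compares $\mathbb G_n$ with $\Gamma$.

Apply it next to $(g(X))_g$ and to $(g(\hat X)-P_ng)_g$, where $\hat X$ has law $P_n$. Use Lemma 2 with $\delta=2\delta_l$ and $x=B^2+l$, and note that $2\mathcal G\subset\mathcal D_2$. Outside a $\mathbb P_1$-event of probability $Ce^{-B^2}=o(1/k)$, we may take
$$\rho_l=C(\delta_l^{1-v/2}+B\delta_l)/\sqrt n\le C\delta_l^2.$$
In particular the bootstrap vector is admissible.

By (4) and (5), both comparisons have $\mathcal E\le C(B^3/\sqrt n+\theta^2B\eta)$. Let $e(t)$ denote either $\mathbb E\varphi_t(\mathbb G_n)$ or the conditional mean of $\varphi_t(\hat{\mathbb G}_n)$. We have shown that
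$$\sup_t\big|\log e(t)-\log\mathbb E\varphi_t(\Gamma)\big|\le\mathcal E_n=o(1+\eta\sqrt L),\tag{9}$$
for all $k$ samples at once, with probability tending to one.

*Step 4: removing the smoothing.* If $Y$ has distribution function $\psi$, then
$$\mathbb E\psi\big(B(\max_g(\Gamma_g+b_g)-t)\big)=\mathbb Ep(t+Y/B).$$
By (2) and $\sqrt L=o(B)$, this equals $(1+o(1))p(t)$ uniformly for $t\le C\sqrt L$. So (6) and (9) give
$$(1-o(1))e^{-\mathcal E_n}p(t)\le e(t)\le(1+o(1))e^{\mathcal E_n}p(t-C_1\eta).$$
For $x>0$ we have $\psi(y-x)-2e^{-x}\psi(y)\le\mathbf 1\{y>0\}\le\psi(y+x)/\psi(x)$. Taking $x=B\eta$ and $y=B(\Psi-t)$ yields, for either process,
$$e(t+\eta)-2e^{-B\eta}e(t)\le\Pr(\Psi>t)\le e(t-\eta)/\psi(B\eta).$$
Note that $1+\eta\sqrt L=o(B\eta)$. At $t=t_q+(C_1+2)\eta$, the right side is at most $(1+o(1))p(t_q)$, by (3). At $t=t_q-2\eta$, the first term on the left is at least $(1-o(1))p(t_q)$, by (3), and the second is $o(p(t_q))$, by (2).

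Now use (6) and the independence of the $k$ samples, or the conditional independence of the $k$ resamples. This gives (b) and (c) with $(C_1+2)\eta$ in place of $\eta$. Starting from $\eta/(C_1+2)$ concludes. $\square$

### 3.3 Proof of Theorem 1 (ii)

Take $\epsilon=\epsilon_n$, let $\mathcal S$ be an $\epsilon_n$-net of $\mathcal G$ with $\log|\mathcal S|\le C\epsilon_n^{-v}$, and take $b_g=0$. Then $Wn^{-1/6}$ has order $n^{-\gamma/2}$ for $v\neq1$, and order $n^{-1/6}\log n$ for $v=1$. By assumption we can choose $\eta$ with $Wn^{-1/6}=o(\eta)$ and $\eta=o(L^{-1/2})$.

Apply Lemma 2 with $\delta=\epsilon_n$ and $x=n^{1/3}$. With $\mathbb P$-probability tending to one,
$$|T-M|+|\hat T-\hat M|\le C(\epsilon_n^{1-v/2}+\epsilon_nn^{1/6})\le Cn^{-\gamma/2}=o(\eta).$$
By Markov's inequality, the conditional probability of the exceptional event tends to zero in $\mathbb P_1$-probability. The factors in Lemma 1 move thresholds of size $O(\sqrt L)$ by $o(n^{-1/6})$. Hence parts (b) and (c) of Lemma 3 hold for $R$ and $\hat R$, with $2\eta$ in place of $\eta$.

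Fix $q_1<q_2<1-\alpha<q_3<q_4$. With probability tending to one, using Lemma 3(a) for the outer inequalities,
$$t_{q_1}+2\eta\le t_{q_2}-2\eta\le\hat c\le t_{q_3}+2\eta\le t_{q_4}-2\eta.$$
Thus $q_1-o(1)\le\Pi_n\le q_4+o(1)$. Let $q_1$ and $q_4$ tend to $1-\alpha$. $\square$

### 3.4 The bias caused by rare observations

Let $\mu(\lambda)=\mathbb E|N-\lambda|$ for $N$ Poisson with mean $\lambda$. Let $\bar\mu$ be the piecewise linear function that agrees with $\mu$ at the integers.

**Lemma 4** *The function $\bar\mu$ is increasing, concave and 1-Lipschitz, and $\bar\mu\le\mu$. For $\lambda\le1/2$ we have $\mu(\lambda)-\bar\mu(\lambda)\ge0.47\lambda$. If $N$ is binomial$(n,p)$, then*
$$\mu(np)-np^2\le\mathbb E|N-np|\le\mu(np).$$

**Proof:** A telescoping sum gives $\mu(\lambda)=2e^{-\lambda}\lambda^{i+1}/i!$ on $[i,i+1]$. The second derivative has the sign of $(\lambda-i-1)^2-(i+1)\le0$, so $\mu\ge\bar\mu$. On $[0,1]$ the difference is $2\lambda(e^{-\lambda}-e^{-1})$, which gives the stated gap.

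For $i\ge1$, Jensen's inequality gives
$$0<\log\frac{\mu(i+1)}{\mu(i)}=i\int_0^{1/i}\log(1+y)\,dy\le\log\Big(1+\frac1{2i}\Big).$$
Comparing the power series of the logarithms gives
$$\frac{\mu(i-1)}{\mu(i)}=e\Big(1-\frac1i\Big)^i\le1-\frac1{2i}.$$
Hence $\bar\mu$ is increasing and concave. Its initial slope is $2/e$.

Finally, a Bernoulli$(p)$ variable is dominated in the convex order by a Poisson$(p)$ variable. The two can also be coupled at $L^1$ distance $2(e^{-p}-1+p)\le p^2$. Adding $n$ independent copies proves the last claim. $\square$

Now let $\mathcal F=\mathcal C$. For $D=D_n\ge2$, let $\mathcal C_D$ be the subclass with $E\subset\{1,\dots,D\}$, and put
$$\tau=\sum_{i>D}p_i,\qquad r=\sum_{i>D:\ np_i\le1/2}np_i,\qquad\Delta=r/\sqrt n.$$

**Lemma 5** *Suppose that $p_1,p_2\ge c$, $\sum_i\sqrt{p_i}\le C$, $k\to\infty$ and $L=o(n^{1/3})$. Suppose that $\mathcal C_D$ satisfies (Hv), and that $D\le C\epsilon^{-v}$ for some $\epsilon\in[\epsilon_n,1]$. With the corresponding $W$, suppose that*
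$$Wn^{1/3}=o(r),\qquad n^{4/3}\tau=o(r^2),\qquad n\sum_{i>D}p_i^2=o(r).\tag{10}$$
*If $\liminf\Delta\sqrt L>0$, then $\limsup\Pi_n<1-\alpha$. If $\Delta\sqrt L\to\infty$, then $\Pi_n\to0$.*

**Proof:** We have $\Delta\le\sum_i\sqrt{p_i}\le C$. So (10) gives $\tau=o(n^{-1/3})$, and also $n^{1/3}=o(r)$. Note that $r\le n\tau$.

Let $N_i$ and $\hat N_i$ count the point $i$ in one sample and in its resample. Put
$$U_\pm=\sum_{i>D}(N_i-np_i)_\pm,\qquad\hat U_\pm=\sum_{i>D}(\hat N_i-N_i)_\pm,\qquad s=\frac12\sum_{i>D}\mu(np_i)\le C\sqrt n.$$
We apply (T) and (S) with $x=n^{1/3}$, so every exceptional event has probability $o(1/k)$.

By Lemma 4 and (10), $s-o(r)\le\mathbb EU_\pm\le n\tau$. Each $U_\pm$ is a supremum of centred sums over the finite subsets of $\{i>D\}$. By (T), its deviation from its mean is $O(\sqrt{n^{4/3}\tau}+n^{1/3})=o(r)$. Hence
$$U_\pm\ge s-o(r).\tag{11}$$

By Lemma 4, the conditional mean of $\hat U_\pm$ is at most $Z/2$, where $Z=\sum_{i>D}\bar\mu(N_i)$. Jensen's inequality and Lemma 4 give
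$$\mathbb EZ\le\sum_{i>D}\bar\mu(np_i)\le\min(2s-0.47r,\ n\tau).$$
Deleting an observation lowers $Z$ by an amount in $[0,1]$. These amounts sum to $\sum_{i>D:N_i\ge1}N_i(\bar\mu(N_i)-\bar\mu(N_i-1))$, which is at most $Z$ by concavity. So (S) gives $Z\le2s-0.47r+o(r)$. It also gives $\sum_{i>D}N_i\le Cn\tau$. A conditional application of (T) now yields, for large $n$,
$$\hat U_\pm\le s-r/5.\tag{12}$$

Let $\mathcal S$ be the whole standardised class of $\mathcal C_D$. To $g=\pm(f_0-Pf_0)/\sigma(f_0)$ attach the offset $b_g=s/(\sqrt n\,\sigma(f_0))$. If $f_0$ is the restriction of $f\in\mathcal C$ to $\{1,\dots,D\}$, then $\sigma(f)=(1+O(\tau))\sigma(f_0)$. Optimising over the remaining points gives
$$\sup_{f\in\mathcal C}\frac{|\mathbb G_nf|}{\sigma(f_0)}=\max_{f_0\in\mathcal C_D,\ \pm}\frac{\pm\mathbb G_nf_0+U_\pm/\sqrt n}{\sigma(f_0)},$$
and likewise for the bootstrap. Lemma 1 applies because $\mathbb E\|\mathbb G_n\|_{\mathcal C}\le\sum_i\sqrt{p_i}$. Combine it with (11), (12) and $\sigma(f_0)\le1/2$. With $\mathbb P$-probability tending to one,
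$$R\ge(1-Cn^{-1/3})(M-o(\Delta)),\qquad\hat R\le(1+Cn^{-1/3})(\hat M-2\Delta/5).\tag{13}$$

By (10), Lemma 3 applies with some $\eta=o(\Delta)$. Also $n^{-1/3}\sqrt L=o(\Delta)$. Fix $q<1-\alpha<q'$. By (13) and Lemma 3(c), $\hat c\le t_{q'}-\Delta/3$ with probability tending to one. Therefore
$$\Pi_n\le\mathbb P_1(M\le t_{q'}-\Delta/4)+o(1).$$
If $t_{q'}-t_q\le\Delta/5$ eventually, Lemma 3(b) gives $\limsup\Pi_n\le q$. By Lemma 3(a), this is the case for $q$ and $q'$ close enough to $1-\alpha$ when $\liminf\Delta\sqrt L>0$. It is the case for every $q$ when $\Delta\sqrt L\to\infty$. $\square$

**Remark:** The variable $\sum_i\sqrt{N_i}$ satisfies the assumptions of (S), and its mean is at most $C\sqrt n$. So with probability tending to one, the conditional mean of $\|\hat{\mathbb G}_{n,j}\|_{\mathcal C}$ is bounded uniformly in $j$. Lemma 1 then applies conditionally, with $P_{n,j}$ in place of $P$. It shows that the statistic $R$ recomputed from the resamples equals $(1+O(n^{-1/3}))\hat R$ with $\mathbb P$-probability tending to one. Thus (13), and Lemma 5 with it, also hold for that calibration.

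### 3.5 Proof of Theorem 2

Fixing a function on $\{1,\dots,D\}$ gives at most $2^D$ brackets of $L^2(P)$ size $O(D^{-(a-1)/2})$. So (Hv) holds with $v=2/(a-1)\in(1,2)$, and sufficiency follows from Theorem 1(ii).

For the other claims, take $D=\lfloor n^{1/a}/\log n\rfloor$ and $\epsilon=D^{-1/v}\ge\epsilon_n$. Then
$$r\asymp n^{1/a},\qquad W\asymp D^{1-a/3}=o(n^{1/a-1/3}),\qquad n\tau\asymp n^{1/a}(\log n)^{a-1},\qquad n\sum_{i>D}p_i^2\to0.$$
Since $1/a>1/3$, condition (10) holds. Moreover $\Delta^2L\asymp L/n^{1-2/a}$. If this ratio does not tend to zero, apply Lemma 5 along a subsequence on which it is bounded away from zero. If it tends to infinity, apply Lemma 5 along the whole sequence. $\square$

### 3.6 Proof of Theorem 3

To integers $n_1<n_2<\cdots$ we associate the following law. Put $p_1=1/4$. Starting from the point 3, list consecutive blocks, where block $m$ has $\lfloor2^{-m}\sqrt{n_m}\rfloor$ points, each of mass $1/(2n_m)$. Give the remaining mass to the point 2. Then $p_2\ge1/4$ and $\sum_i\sqrt{p_i}\le3$. So (HF) holds and $\mathcal C$ is Donsker.

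Suppose that $n_1,\dots,n_{m-1}$ have been chosen. Let $D$ be 2 plus the number of points in the first $m-1$ blocks. Let $n_m=n\to\infty$, with the later terms chosen in any way, possibly depending on $n$. The class $\mathcal C_D$ is fixed and finite, so we may take $\epsilon=1$ and $W=1$. Furthermore
$$\tau\le n^{-1/2},\qquad r\ge\tfrac12\lfloor2^{-m}\sqrt n\rfloor,\qquad n\sum_{i>D}p_i^2\le\tau.$$
Thus (10) holds, and $\Delta\sqrt L\to\infty$ because $k_n\to\infty$. Lemma 5 gives $\Pi_n\to0$.

The later terms were arbitrary, so this convergence is uniform over them. We can therefore fix $n_m$ such that $\Pi_{n_m}\le1/m$ whatever is chosen afterwards. Induction on $m$ completes the construction. $\square$

### 3.7 Proofs of Proposition 1 and Theorem 1 (i)

Let $H(y,p)$ be the Bernoulli relative entropy, and put $\chi_p(y)=\operatorname{sgn}(y-p)\sqrt{2nH(y,p)}$. For $N$ binomial$(n,p)$ and $1\le i\le n-2$, Zubkov and Serov [18] proved that
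$$\Phi(\chi_p(i/n))\le\Pr(N\le i)\le\Phi(\chi_p((i+1)/n)).$$
For $p$ and $i/n$ near $1/3$, consecutive values of $\chi_p$ differ by $O(n^{-1/2})$. Hence, uniformly for $p$ near $1/3$ and $0\le t=o(\sqrt n)$,
$$\Pr(\pm\chi_p(N/n)>t)=(1+o(1))\bar\Phi(t).\tag{14}$$

Pass to a subsequence on which $L\ge cn^{1/3}$. Define $t=t_q$ by $(1-2\bar\Phi(t))^k=q$, so that $t\sim\sqrt{2L}=o(\sqrt n)$. With probability tending to one, all $k$ sample frequencies equal $1/3+o(1)$, and then $R=\max_j|\chi_{1/3}(P_{n,j}f)|$. By (14), $\mathbb P_1(R\le t)\to q$.

For $p=1/3+o(1)$, Taylor's formula gives
$$\tfrac12\chi_p\big(p\pm t\sqrt{p(1-p)/n}\big)^2=\tfrac12t^2\mp(1+o(1))y_n,\qquad y_n=\frac{t^3}{6\sqrt{2n}}.$$
Here $\liminf y_n\ge y_0>0$, where $y_0$ does not depend on $q$. By (14), the bootstrap statistic of each sample exceeds $t$ with conditional probability at least $(\cosh y_0-o(1))\,2\bar\Phi(t)$. Consequently
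$$\mathbb P_2(\hat R\le t)\le q^{\cosh y_0}+o(1).$$
Choose $q>1-\alpha$ with $q^{\cosh y_0}<1-\alpha$. Then $\hat c\ge t$ with probability tending to one, so $\Pi_n\ge q-o(1)$ along the subsequence. This proves Proposition 1.

For Theorem 1(i), use Proposition 1 if $\limsup n^{-1/3}\log k_n>0$, since a single function satisfies (Hv) for every $v$. Otherwise $\log k_n=o(n^{1/3})$, which forces $v>1$, and Theorem 2 applies with $a=1+2/v$. $\square$
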